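# A short proof of the oracle inequality for multiple penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty parameters are commonly tuned by minimizing the error on a validation set. Feng and Simon bound the prediction error of the selected model by the oracle error plus a term governed by the entropy of the fitted models. We give a short, self-contained proof of their inequality, using one union bound and the factorization of a difference of squares. The proof needs no peeling, no star-shaped hull, no concentration inequality for suprema, and no bound on the norm of the validation noise. It also determines the factor that the original statement leaves unspecified, and an example shows that our value is optimal up to an absolute constant. The near-parametric rate for multiple penalty parameters follows as a corollary.

Keywords: training/validation split, oracle inequality, metric entropy, penalized regression

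## 1 Introduction

Consider responses $y_i$ at covariates $x_i$, related by

$$y_i = g^*(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $g^*$ is unknown and the $\epsilon_i$ are independent errors. From a training set $T$, a model class $\mathcal G$ and penalties $P_1,\dots,P_J$, one fits

$$\hat g_\lambda(\cdot|T)\in\arg\min_{g\in\mathcal G}\ \|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j^{v_j}(g). \tag{2}$$

The best value of $\lambda$ depends on $g^*$, so in practice $\lambda$ is selected on held-out data. An oracle inequality measures what this selection costs.

Györfi et al. (2002) and van der Laan and Dudoit (2003) give such inequalities for finitely many candidates, and Lecué and Mitchell (2012) allow infinitely many. Feng and Simon (2016, Theorem 1) state an inequality with leading constant one under a bound on the entropy integral of the fitted models. Its counterpart in their journal paper (Feng and Simon, 2020, Theorem 1) concerns models that are Lipschitz in $\lambda$.

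The established proofs of such results have two stages. Chaining first bounds the noise over a ball of fixed radius. A second argument then deals with the fact that the selected model lies at a random distance from the oracle. In van de Geer (2000), this second stage is peeling, which applies the first bound on a sequence of shells and sums the probabilities. Feng and Simon (2016) sketch this route. Massart (2007, Chapter 4) normalizes the noise by weights built from the sum of two prediction errors, and controls the ratio by peeling and Gaussian concentration. Wainwright (2019, Chapter 13) uses a star-shaped class and Gaussian concentration, and obtains a leading constant above one; see also Sen (2026, Section 6.3). Closest to our method, Liang, Rakhlin and Sridharan (2015, Section 5.1) avoid peeling by subtracting a quadratic offset. They combine an offset inequality on a coarse cover with a separate chaining bound at finer scales.

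Our proof has no second stage. Let $a$ and $b$ be the errors of the selected model and the oracle. Unless $a+b$ is already small, the $k$th link of a chain joining the two models has length at most $3\cdot2^{-k}(a+b)$. If the noise on each link is bounded in proportion to the length of that link, the random factor $a+b$ cancels against $a^2-b^2$. Chaining with one union bound over all links is classical (Dudley, 1967; Talagrand, 2014, Chapter 2). Our contribution is to arrange it so that it yields the oracle inequality directly. The whole argument is then about as long as the usual first stage alone.

Section 2 states the results, Section 3 shows that the bound is sharp, and Section 4 discusses its scope. The complete proofs are in Section 5.

## 2 Main Result

### 2.1 Training/Validation Split

The data $D$ consist of a training set $T$ with $n_T$ points and a validation set $V$ with $n_V$ points. We treat the covariates and the split as fixed. For $A\in\{D,T,V\}$, write

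$$\langle h,f\rangle_A=\frac1{|A|}\sum_{i\in A}h(x_i)f(x_i),\qquad \|h\|_A^2=\langle h,h\rangle_A .$$

Throughout, the errors are independent and sub-Gaussian with parameter $\sigma>0$:

$$\mathbb E e^{s\epsilon_i}\le e^{s^2\sigma^2/2}\quad\text{for all }s\in\mathbb R. \tag{3}$$

Let $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$, and define

$$\mathcal G(T)=\{\hat g_\lambda(\cdot|T):\lambda\in\Lambda\},\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-\hat g_\lambda(\cdot|T)\|_V^2 .$$

The fitted models need not have the form (2). We use only that they do not depend on the validation responses. Likewise, the oracle $\tilde\lambda$ can be any element of $\Lambda$ chosen without those responses, such as a minimizer of $\|\hat g_\lambda(\cdot|T)-g^*\|_V$. We abbreviate

$$\hat g=\hat g_{\hat\lambda}(\cdot|T),\qquad \tilde g=\hat g_{\tilde\lambda}(\cdot|T),\qquad a=\|\hat g-g^*\|_V,\qquad b=\|\tilde g-g^*\|_V .$$

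**Definition 1.** *A $u$-cover of a class $\mathcal F$ is a set of functions that comes within distance $u$ of every member of $\mathcal F$. The entropy $H(u,\mathcal F,\|\cdot\|)$ is the logarithm of the least size of a $u$-cover.*

The following is Theorem 1 of Feng and Simon (2016). They do not specify the factor $G$ or the probability, and we supply both.

**Theorem 1.** *Let $R,\psi>0$, where $\psi$ may depend on $R$, $n$ and $J$. Suppose that whenever $\|\epsilon\|_T\le2\sigma$,*

$$\int_0^R H^{1/2}(u,\mathcal G(T),\|\cdot\|_D)\,du\le\psi. \tag{4}$$

*Then for every*

$$G\ge G_0:=\max\left\{\frac{36\sigma}{R},\ 6\left(\frac{\sigma\sqrt n}{\psi}\right)^{1/2}\right\}, \tag{5}$$

*with probability at least $1-2\exp\{-(G\psi/(36\sigma))^2\}-e^{-n_T/2}$,*

$$\|\hat g_{\hat\lambda}(\cdot|T)-g^*\|_V\le\|\hat g_{\tilde\lambda}(\cdot|T)-g^*\|_V+G\frac{\psi}{\sqrt{n_V}}. \tag{6}$$

*Proof Sketch.* The definition of $\hat\lambda$ gives $(a-b)(a+b)\le2\langle\epsilon,\hat g-\tilde g\rangle_V$. Write $\hat g-\tilde g$ as a sum of links between successively finer covers. One union bound controls the noise per unit length on all possible links. Sum along the chain and cancel $a+b$. Section 5 gives the details. □

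The second term in (5) can grow with $n$. This is unavoidable: if $G$ is read as a constant free of $n$ for arbitrary fixed $R$, the statement is false (Section 3). When $R^2\le36\sigma\psi/\sqrt n$, the factor is simply $G_0=36\sigma/R$.

### 2.2 Multiple Penalty Parameters

In the penalized regression problems studied by Feng and Simon, the entropy is logarithmic in $1/u$. In this case we obtain their rate with a constant that is free of $n$.

**Corollary 1.** *Fix $T$, and suppose that for some $d>0$ and $B\ge0$,*

$$H(u,\mathcal G(T),\|\cdot\|_V)\le d\log\left(1+B\sqrt d/u\right)\quad\text{for all }u>0. \tag{7}$$

*Then for every $t>0$, with conditional probability at least $1-2e^{-t}$,*

$$a\le b+36\sigma\sqrt{\frac{d+d\log(1+B\sqrt{n_V}/\sigma)+t}{n_V}}. \tag{8}$$

Corollary 1 of Feng and Simon (2016) assumes that the entropy in $\|\cdot\|_D$ is at most $\log(1/u)+\kappa\log n$ (for $u\le n^\kappa$). Since $\|\cdot\|_V\le\sqrt n\,\|\cdot\|_D$, this implies (7) with $d=1$ and $B=n^{\kappa+1/2}$. Taking $t=\log n$ gives their remainder $C\sqrt{\log n/n_V}$, where $C$ depends only on $\sigma$ and $\kappa$.

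Squaring (8) also recovers Theorem 1 of Feng and Simon (2020).

**Corollary 2.** *Fix $T$, and suppose that $\|\hat g_\lambda(\cdot|T)-\hat g_{\lambda'}(\cdot|T)\|_V\le L\|\lambda-\lambda'\|_2$ on $\Lambda$. Put $\Delta=\lambda_{\max}-\lambda_{\min}$ and $\eta=J\log(1+L\Delta n)/n_V$. There is a constant $c$, depending only on $\sigma$, such that every $\delta>0$ with $\delta^2\ge c\max\{\eta,b\sqrt\eta\}$ satisfies*

$$\Pr\left(a^2-b^2\ge\delta^2\mid T\right)\le2\exp\left(-\frac{n_V\delta^4}{c^2\max\{\delta^2,b^2\}}\right).$$

## 3 An Example

We show that $G_0$ cannot be reduced by more than an absolute factor, even with two penalty parameters.

**Proposition 1.** *Let $\sigma,R>0$, and let $1\le m\le n_V<n$ be integers. There is a problem of the form (2), with $J=2$, that satisfies (4) with $\psi=\sqrt m\,\min\{R,\sigma\sqrt{m/n}\}$ and in which, with probability at least $1-e^{-m/200}$,*

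$$a-b\ge\frac\sigma2\sqrt{\frac m{n_V}}\ge\frac{G_0}{72}\,\frac{\psi}{\sqrt{n_V}}.$$

*Proof.* Take distinct covariates, $g^*=0$ and $N(0,\sigma^2)$ errors. Choose $m$ validation points. Let $\mathcal G$ consist of the $2^m$ functions that equal $0$ or $\sigma$ at each of these points and vanish elsewhere.

Give the functions distinct labels $\theta(g)\in[1,2]$, and set $P_1=\theta$, $P_2=1/\theta$, $v_1=v_2=1$ and $\Lambda=[1,4]^2$. The training loss is constant on $\mathcal G$, so $\lambda=(1,\theta(g)^2)$ selects $g$. Hence $\mathcal G(T)=\mathcal G$, and the oracle has $b=0$. The entropy in $\|\cdot\|_D$ is at most $m$ and vanishes for $u\ge\sigma\sqrt{m/n}$, which gives (4).

At a chosen point, $\hat g(x_i)=\sigma$ whenever $\epsilon_i>\sigma/2$. These $m$ events are independent, and each has probability above $0.3$. By Hoeffding's inequality, at least $m/4$ of them occur with probability at least $1-e^{-m/200}$. This proves the first inequality. The second holds because $\psi/R\le\sqrt m$ and $\psi\sqrt n\le\sigma m$, so $G_0\psi\le36\sigma\sqrt m$. □

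For instance, $R=\sigma=1$ and $n=m^2$ give $\psi=1$. Then (6) can hold with high probability only if $G\ge n^{1/4}/2$.

## 4 Discussion

The oracle inequality for a training/validation split follows from a scalar tail bound, applied once to a countable list of differences of functions. The fitted models need not form a convex or star-shaped set. No growth condition on $\psi$ is needed either, because the entropy integral is used at a single radius.

As in the original theorem, the error is measured at the validation covariates, and $\hat\lambda$ is a global minimizer of the validation loss. The entropy bound is a hypothesis, which must be checked for the penalties at hand. Feng and Simon (2020) do so for several families, and they also treat the error at new covariates under $K$-fold cross-validation. We do not revisit those results.

## 5 The Proof

The following lemma contains the whole argument. The results of Section 2 come from choosing $r$ and $K$.

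**Lemma 1.** *Fix $T$, and let $r,K>0$ satisfy $\int_0^rH^{1/2}(u,\mathcal G(T),\|\cdot\|_V)\,du\le Kr$. With conditional probability at least $1-2e^{-K^2}$,*

$$a+b<r\qquad\text{or}\qquad a-b\le\frac{36\sigma K}{\sqrt{n_V}} .$$

*Proof.* We may assume $e^{-K^2}\le1/2$. Let $C_0=\{\tilde g\}$. For $k\ge1$, let $C_k$ be a smallest $2^{-k}r$-cover of $\mathcal G(T)$ in $\|\cdot\|_V$, and put

$$H_k=\log|C_k|,\qquad z_k=\sqrt{4H_k+2kK^2}.$$

The entropy is at least $H_k$ on $(2^{-k-1}r,2^{-k}r]$, so $\sum_{k\ge1}2^{-k}\sqrt{H_k}\le2K$. Since $\sqrt{2k}\le1+k/2$,

$$\sum_{k\ge1}2^{-k}z_k\le\sum_{k\ge1}2^{-k}\left(2\sqrt{H_k}+(1+k/2)K\right)\le6K. \tag{9}$$

*The union bound.* For fixed $h$ and $z>0$, independence, (3) and the exponential Markov inequality give

$$\Pr\left(\langle\epsilon,h\rangle_V>\sigma z\|h\|_V/\sqrt{n_V}\right)\le e^{-z^2/2}.$$

The covers do not depend on the validation errors, and $|C_k|\,|C_{k-1}|\le e^{2H_k}$. Therefore, outside an event of probability at most $\sum_{k\ge1}e^{2H_k-z_k^2/2}=\sum_{k\ge1}e^{-kK^2}\le2e^{-K^2}$,

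$$\langle\epsilon,p-q\rangle_V\le\frac{\sigma z_k}{\sqrt{n_V}}\|p-q\|_V\quad\text{for all }k\ge1,\ p\in C_k,\ q\in C_{k-1}. \tag{10}$$

*The cancellation.* Suppose that (10) holds and $a+b\ge r$. Let $p_k$ be a point of $C_k$ nearest to $\hat g$. Then

$$\|p_k-\hat g\|_V\le2^{-k}(a+b)\quad\text{for all }k\ge0.$$

For $k=0$ this is the triangle inequality, and for $k\ge1$ it follows from $r\le a+b$. Thus $p_k\to\hat g$ at the validation points, and $\|p_k-p_{k-1}\|_V\le3\cdot2^{-k}(a+b)$. Expanding $\|y-\hat g\|_V^2\le\|y-\tilde g\|_V^2$ and applying (10), we get

$$a^2-b^2\le2\langle\epsilon,\hat g-\tilde g\rangle_V=2\sum_{k\ge1}\langle\epsilon,p_k-p_{k-1}\rangle_V\le(a+b)\,\frac{6\sigma}{\sqrt{n_V}}\sum_{k\ge1}2^{-k}z_k .$$

Divide by $a+b$ and use (9). □

**Proof of Theorem 1**

*Proof.* Fix $T$ with $\|\epsilon\|_T\le2\sigma$, and set

$$\gamma=\sqrt{n/n_V},\qquad r=\frac{36\sigma\gamma}{G},\qquad K=\frac{G\psi}{36\sigma}.$$

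Condition (5) says exactly that $r\le\gamma R$ and $r\le G\psi/\sqrt{n_V}$. Since $\|\cdot\|_V\le\gamma\|\cdot\|_D$,

$$\int_0^rH^{1/2}(u,\mathcal G(T),\|\cdot\|_V)\,du\le\int_0^{\gamma R}H^{1/2}(u/\gamma,\mathcal G(T),\|\cdot\|_D)\,du\le\gamma\psi=Kr.$$

So Lemma 1 applies, and each of its two alternatives implies (6).

It remains to bound the probability of the training sets excluded by the hypothesis. For an independent standard normal $Z$, (3) gives

$$\mathbb Ee^{\epsilon_i^2/(4\sigma^2)}=\mathbb Ee^{Z\epsilon_i/(\sqrt2\sigma)}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

By Markov's inequality, $\Pr(\|\epsilon\|_T>2\sigma)\le(\sqrt2/e)^{n_T}\le e^{-n_T/2}$. □

**Proof of Corollary 1**

*Proof.* Take $r=\sigma\sqrt{d/n_V}$ and $K^2=d+d\log(1+B\sqrt{n_V}/\sigma)+t$. For $u\le r$, the right side of (7) is at most

$$d\log(1+B\sqrt{n_V}/\sigma)+d\log(r/u).$$

The average of this expression over $(0,r)$ is $K^2-t$. By Jensen's inequality, the hypothesis of Lemma 1 holds. Both alternatives imply (8), because $r\le\sigma K/\sqrt{n_V}$. Finally, $K^2\ge t$. □

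**Proof of Corollary 2**

*Proof.* Let $x=\delta^2/(3\max\{\delta,b\})$. If $a\le b+x$, then $a^2-b^2\le2bx+x^2\le7\delta^2/9$. It therefore suffices to bound $\Pr(a>b+x\mid T)$. For $c\ge36$, the condition on $\delta$ gives $x\ge\sqrt{c\eta}/3\ge2\sqrt\eta$. Write $\ell=\log(1+L\Delta n)$.

If $\ell\le1$, then $L\Delta n=e^\ell-1\le2\sqrt\ell$. Hence $a-b\le L\Delta\sqrt J\le2\sqrt\eta\le x$ with certainty.

If $\ell>1$, divide each side of $\Lambda$ into $\lceil L\Delta\sqrt J/u\rceil$ equal intervals. One fitted model from each cell gives a $u$-cover, so (7) holds with $d=J$ and $B=L\Delta$. Put $t=n_Vx^2/(2\cdot36^2\sigma^2)$. Since $n_Vx^2\ge cJ\ell/9$, for $c$ large enough in terms of $\sigma$ we have

$$J+J\log(1+L\Delta\sqrt{n_V}/\sigma)\le\left(2+\log(1+1/\sigma)\right)J\ell\le t.$$

The remainder in (8) is then at most $x$, so $\Pr(a>b+x\mid T)\le2e^{-t}$. This gives the stated bound once $c^2\ge18\cdot36^2\sigma^2$. □

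## References

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.

Feng, J. and Simon, N. (2016). Oracle inequalities for multiple penalty parameters. Manuscript, August 19.

Feng, J. and Simon, N. (2020). An analysis of the cost of hyperparameter selection via split-sample validation, with applications to penalized regression. *Statistica Sinica* 30, 511–530. arXiv:1903.12297.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics* 6, 1803–1837.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*. arXiv:1502.06134.

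Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Sen, B. (2026). A gentle introduction to empirical process theory and applications. Revised lecture notes, arXiv:2612.41836.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Laan, M. J. and Dudoit, S. (2003). Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator: finite sample oracle inequalities and examples. U.C. Berkeley Division of Biostatistics Working Paper 130.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
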